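# The least number of Givens rotations for updating and reducing symmetric band matrices

Claude

*Autonomous unpublished manuscript*

Let a symmetric matrix of rank one be added to an $n\times n$ symmetric tridiagonal matrix. Powell (1997), who met this situation in trust region algorithms, conjectured that $\mathcal O(n)$ Givens rotations cannot restore the tridiagonal form. We find the exact answer for rotations in adjacent coordinate planes, which are the ones that he used: $\lfloor\frac13(n-1)^2\rfloor$ rotations are always sufficient, and for almost all data they are necessary. We prove also that, for adjacent planes and almost all data, the Rutishauser–Schwarz reduction of a band matrix to tridiagonal form cannot be shortened by even one rotation. Under the same conditions, an update that preserves the band-width $2s+1$ requires at least $n^2/(2s+2)-2n$ rotations. Finally, we allow rotations in arbitrary planes. For each fixed $s$ and all large $n$, there is a nonempty open set of data on which any return to band-width $2s+1$ takes at least $c(s)\,n\log n$ rotations, where $c(s)>0$. None of the lower bounds restricts the way in which the angles are chosen.

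## 1. Introduction

A trust region algorithm has to solve $(B+\lambda I)\,d=-g$ for several values of $\lambda$, which is inexpensive if $B$ has been brought to band form by an orthogonal similarity transformation. Quasi-Newton methods alter $B$ by terms of low rank, so Powell (1997) proposed that the band form be updated. In the transformed coordinates, one is given the real $n\times n$ matrix

$$A=M+\phi\,rr^T, \tag{1.1}$$

where $M$ is symmetric and has band-width $2s+1$. One seeks a product $\Omega$ of Givens rotations such that $T=\Omega^TA\,\Omega$ has this band-width too. Every rotation has to be applied to a full orthogonal matrix, so the cost of the update is governed by the number of rotations. We call a rotation *adjacent* if it mixes two consecutive coordinates.

Powell's paper leaves three questions open. Firstly, he conjectured that $\mathcal O(n)$ rotations are insufficient when $s=1$. He gave a heuristic argument that at least about $\frac14n^2$ adjacent rotations are needed, while his own procedure takes about $\frac38n^2$. Secondly, he suggested that the usual count $\lfloor\frac14(n-1)^2\rfloor$ for making a quindiagonal matrix tridiagonal may be the least possible. Thirdly, his procedure for general $s$ takes at most $\frac34(n-1)^2/(s+1)$ adjacent rotations, but no lower bound is given for $s\ge2$.

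We address all three questions. The number $\phi$ is fixed, and "almost all" refers to Lebesgue measure on the elements of $r$ and of the band of $M$. Writing $x_+=\max[x,0]$, we define

$$\kappa(n,t)=\tfrac12n(n-1)-\sum_{L\ge0}(n-1-tL)_+ . \tag{1.2}$$

This is the number of pairs $1\le i<j\le n$ with $j-i\not\equiv1 \pmod t$. In particular, $\kappa(n,2)=\lfloor\frac14(n-1)^2\rfloor$ and $\kappa(n,3)=\lfloor\frac13(n-1)^2\rfloor$.

**Theorem 1:** Let $n\ge3$ and $\phi\ne0$. For every symmetric tridiagonal $M$ and every $r$, the matrix (1.1) can be made tridiagonal by $\lfloor\frac13(n-1)^2\rfloor$ adjacent rotations. For almost all $M$ and $r$, no smaller number of adjacent rotations is sufficient.

**Theorem 2:** Let $2\le t\le n-1$. Every symmetric matrix of band-width $2t+1$ can be made tridiagonal by $\kappa(n,t)$ adjacent rotations. For almost all such matrices, no smaller number of adjacent rotations is sufficient.

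The method of Rutishauser (1963) and Schwarz (1968) removes the element in position $(i+k,i)$, $2\le k\le t$, by making one rotation for each of the rows $i+k,\ i+k+t,\ i+k+2t,\ldots$ of the matrix. Its total is therefore $\kappa(n,t)$, so Theorem 2 states that it is exactly optimal. The case $t=2$ confirms Powell's suggestion for adjacent rotations.

**Theorem 3:** Let $\phi\ne0$ and $1\le s\le n-1$. For almost all $r$ and almost all symmetric $M$ of band-width $2s+1$, at least $n^2/(2s+2)-2n$ adjacent rotations are needed to give the matrix (1.1) the band-width $2s+1$.

**Theorem 4:** Let $\phi\ne0$ and $s\ge1$ be fixed. There is a constant $c(s)>0$ such that, for every sufficiently large $n$, some symmetric tridiagonal $M$ and some $r$ have the following property. If $\Omega$ is a product of $m$ rotations in arbitrary coordinate planes, and if $\Omega^TA\,\Omega$ has band-width at most $2s+1$, then $m\ge c(s)\,n\log n$. The same is true of all symmetric matrices and vectors that are sufficiently close to $M$ and $r$.

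The closest earlier lower bound is due to Stewart (1997). He showed that the quindiagonal reduction needs a quadratic number of rotations in a graph-theoretic model of fill-in. Such a model follows the positions of the nonzero elements, and excludes zeros that arise from unforeseen cancellation. Powell's argument makes a similar assumption. Our theorems allow every kind of cancellation. Operation counts for the standard band reductions are given by Cavers (1993).

Three ideas are borrowed. The link between adjacent rotations and permutations is the classical Bruhat decomposition, and the nested subspaces that we study are the points of a Hessenberg variety (De Mari, Procesi and Shayman, 1992). The moving numbers of Section 4 were suggested by the parametric geometry of numbers of Schmidt and Summerer (2009). The entropy of Section 6 was introduced by Ailon (2013) for the Fourier transform. There the orthogonal matrix is prescribed, whereas we have to treat every $\Omega$ that provides a band form.

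Section 2 expresses the number of adjacent rotations in terms of a permutation, gives the upper bounds, and restricts the permutation by counting parameters. Theorems 1, 2 and 3 are completed in Sections 3, 4 and 5. Section 6 proves Theorem 4, and it can be read independently.

## 2. Rotations and permutations

In Sections 2–4, the band-width of $M$ is $2t+1$. Theorem 1 is the case $t=1$, $\phi\neq0$, and Theorem 2 is the case $\phi=0$.

Let $F_b$ be the span of the first $b$ coordinate vectors, and let $V_a$ be the span of the first $a$ columns of an orthogonal matrix $\Omega$. These spaces are $\{0\}$ for nonpositive subscripts and $\mathcal R^n$ for subscripts that exceed $n$. The matrix $T=\Omega^TA\,\Omega$ has band-width at most $2s+1$ if and only if $AV_a\subset V_{a+s}$ for every $a$.

The *level* of a nonzero vector is the position of its last nonzero component. Exactly $a$ different levels occur in a subspace of dimension $a$. We let $w(a)$ be the level that occurs in $V_a$ but not in $V_{a-1}$, so $w$ is a permutation. We pick a vector $f_a\in V_a$ of level $w(a)$, and we let $g_1,\ldots,g_n$ be the basis that is dual to $f_1,\ldots,f_n$. Then $V_a$ is spanned by $\{f_i:i\le a\}$ and $F_b$ by $\{f_i:w(i)\le b\}$. Hence

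$$V_a\cap F_b=\operatorname{span}\{f_i:i\in S^-(a,b)\},\qquad (V_{a-1}+F_{b-1})^\perp=\operatorname{span}\{g_i:i\in S^+(a,b)\}, \tag{2.1}$$

where

$$S^-(a,b)=\{i:i\le a,\ w(i)\le b\},\qquad S^+(a,b)=\{i:i\ge a,\ w(i)\ge b\}.$$

We write $i\prec j$ if $i<j$ and $w(i)<w(j)$, and then we call $i$ and $j$ *comparable*. The number of such pairs is $N$, so $w$ has $\frac12n(n-1)-N$ inversions.

**Lemma 1:** The least number of adjacent rotations whose product is $\Omega$, apart from the signs of its columns, is $\frac12n(n-1)-N$.

**Proof:** A rotation of columns $a$ and $a+1$ changes only the space $V_a$. Therefore it either preserves $w$ or exchanges $w(a)$ and $w(a+1)$, so it alters the number of inversions by at most one. Conversely, if $w(a)>w(a+1)$, then the rotation that replaces $V_a$ by $V_{a-1}+\operatorname{span}\{f_{a+1}\}$ removes an inversion. When no inversions remain, the orthogonal matrix is upper triangular, and hence diagonal. □

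The upper bounds follow quickly. The set of data for which $m$ rotations suffice is closed, because there are finitely many choices of planes and the angles belong to a compact set. We may therefore assume

$$M_{b+t\;b}\ne0,\qquad b=1,\ldots,n-t, \tag{2.2}$$

so multiplication by $M$ raises every level $b\le n-t$ to $b+t$. We recall that a symmetric matrix can be made tridiagonal by an $\Omega$ whose first column is any given unit vector $q$. Then $V_a$ is spanned by $q,Aq,\ldots,A^{a-1}q$ whenever these vectors are independent. Moreover, $V_a\subset F_b$ implies that at least $n-b$ indices $j$ satisfy $a\prec j$.

For Theorem 2 we let $q$ be the first coordinate vector. Then $V_{L+1}\subset F_{1+tL}$, which gives $N\ge\sum_L(n-1-tL)_+$ as required.

For Theorem 1 we set $k=\lceil(n-1)/3\rceil$, and we pick a unit vector that satisfies

$$q\in F_k,\qquad r^TM^iq=0,\quad i=0,1,\ldots,k-2. \tag{2.3}$$

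Then $A^iq=M^iq$ for $i\le k-1$, and these vectors have different levels. Hence $V_a\subset F_{k+a-1}$ for $a\le k$, and

$$N\ge\sum_{a=1}^k(n-k-a+1)=\sum_{L=0}^{k-1}(n-1-3L).$$

Lemma 1 now provides a product of at most $\kappa(n,3)$ rotations.

We turn to the lower bounds. For almost all data, no invariant subspace of $A$ of dimension $a$, $0<a<n$, contains a nonzero vector of $F_{n-a}$. Indeed, the complex matrices that have such a subspace form an algebraic set, since Grassmannians are projective varieties. This set excludes every tridiagonal matrix with no zeros on its subdiagonal, because then a nonzero $y\in F_{n-a}$ generates $a+1$ independent vectors $y,Ay,\ldots,A^ay$. Our families of data include such matrices, so the exceptional data are zeros of a nonzero polynomial.

Now, if $T$ is tridiagonal and $T_{a+1\,a}=0$, then $V_a$ is invariant, so its levels are $n-a+1,\ldots,n$. Therefore we may assume

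$$T_{a+1\;a}=0\quad\Longrightarrow\quad w(i)>w(j)\ \text{ whenever }\ i\le a<j. \tag{2.4}$$

We call a pair $i\prec j$ *tight* if $j=i+1$ or $w(j)\le w(i)+t$, and we let $E$ be the number of tight pairs. A set $Z$ of indices is *closed downwards* if $i\prec j\in Z$ implies $i\in Z$, and it is *closed upwards* if its complement is closed downwards.

We employ some standard properties of semialgebraic sets (van den Dries, 1998). Semialgebraic maps do not increase dimension, and injective ones preserve it. A semialgebraic set of full dimension contains an open set, and any other has measure zero. If a semialgebraic system has a solution for all parameters in an open set, then a solution can be chosen to be continuously differentiable on a smaller open set.

**Lemma 2:** The following statement holds for almost all $M$ and $r$. Let $T$ be tridiagonal, let $Z$ be closed downwards with $r^Tf_i=0$ for $i\in Z$, and let $Z'$ be closed upwards with $r^Tg_j=0$ for $j\in Z'$. Then

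$$E+|Z|+|Z'|\le n-1. \tag{2.5}$$

**Proof:** Let $h$ be the number of positions below the diagonal in the band of $M$, so the data have dimension $h+2n$. We fix $w$, $Z$ and $Z'$. Let $\mathcal B$ be the semialgebraic set of data for which they occur and for which $r,Mr,\ldots,M^{n-1}r$ are independent. The last condition excludes only a null set.

For any upper triangular matrix $U$ with positive diagonal, we form the triple

$$(M',r',\rho')=(UMU^{-1},\ Ur,\ U^{-T}r). \tag{2.6}$$

The matrix $UU^T$ maps $(M'^T)^i\rho'$ to $M'^{\,i}r'$ for every $i$. Hence the triple determines $UU^T$, and then $U$, $M$ and $r$. Therefore the triples that come from $\mathcal B$ have dimension $\frac12n(n+1)+\dim\mathcal B$.

We count their parameters in another way. Because $U$ preserves levels, the spaces $UV_a$ also have the permutation $w$. We normalize their basis $f'_i$ so that component $w(i)$ of $f'_i$ is one and components $w(1),\ldots,w(i-1)$ are zero. This leaves one parameter for each inversion.

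The span of the $f_i$ over a set that is closed downwards is a sum of spaces $V_i\cap F_{w(i)}$, so $U$ maps it onto the span of the corresponding $f'_i$. It follows that $\rho'^Tf'_i=0$ for $i\in Z$, and that the coefficient of $f'_j$ in $r'$ is zero for $j\in Z'$. Thus $r'$ and $\rho'$ contribute at most $2n-|Z|-|Z'|$ parameters.

The coefficient of $f'_j$ in $M'f'_i$ is zero if $w(j)>w(i)+t$. It is determined by $r'$ and $\rho'$ if $j>i+1$, because $M'+\phi\,r'\rho'^T$ maps $UV_i$ into $UV_{i+1}$. The remaining pairs $(j,i)$ are of five kinds:

- $n$ pairs with $j=i$;
- $N$ pairs with $j\prec i$;
- $n-1-E_1$ pairs with $j=i+1$ and $w(j)<w(i)$;
- $h-E_2$ pairs with $j<i$ and $0<w(j)-w(i)\le t$;
- $E_{12}$ pairs with $j=i+1$ and $0<w(j)-w(i)\le t$.

Here $E_1$, $E_2$ and $E_{12}$ count the comparable pairs that satisfy the first, the second and both of the conditions for tightness, so $E=E_1+E_2-E_{12}$. By adding all the contributions we find

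$$\dim\mathcal B\le h+2n+(n-1-E-|Z|-|Z'|).$$

Hence $\mathcal B$ is a null set if inequality (2.5) fails. There are only finitely many choices of $w$, $Z$ and $Z'$. □

## 3. The rank one update of a tridiagonal matrix

In this section $t=1$, $\phi\ne0$, $T$ is tridiagonal, and the data have the properties (2.2), (2.4) and (2.5). Reversing the order of the coordinates and of the columns of $\Omega$ preserves these properties. It exchanges $S^-$ with $S^+$, and the vectors $f_i$ with the vectors $g_i$. We refer to this operation as reversal.

A *run* is a nonempty set of consecutive indices $i_0,\ldots,i_1$ such that $w(i+1)=w(i)+1$ for $i_0\le i<i_1$. It is a *lower run* if $r^Tf_i=0$ for $i_0\le i<i_1$, and an *upper run* if $r^Tg_i=0$ for $i_0<i\le i_1$.

**Lemma 3:** Let $1\le a,b\le n$, and let $S^-(a,b)$ and $S^+(a,b)$ be nonempty. Then $S^-(a,b)$ is a lower run or $S^+(a,b)$ is an upper run.

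**Proof:** Let $D$ and $D'$ be the two spaces (2.1). We pick a real number $\xi$ that is not an eigenvalue of $M$ or $A$, and we put $G=(\xi I-M)^{-1}$ and $H=(\xi I-A)^{-1}$.

The space $(\xi I-M)F_{b-1}$ is a hyperplane of $F_b$, so it is the kernel of a linear functional $\chi_1$ on $F_b$. Hence there is a functional $\chi_1'$ on $F_{b-1}^\perp$ such that

$$z^TGy=\chi_1'(z)\,\chi_1(y),\qquad y\in F_b,\quad z\in F_{b-1}^\perp .$$

We see that $\chi_1(y)=0$ implies $Gy\in F_{b-1}$, and that $\chi_1'(z)=0$ implies $Gz\in F_b^\perp$. In the same way, $z^THy=\chi_2'(z)\chi_2(y)$ for $y\in V_a$ and $z\in V_{a-1}^\perp$, with the corresponding implications. We also define $\chi_3(y)=r^TGy$ and $\chi_3'(z)=\phi\,r^THz$. The identity $H-G=\phi\,Hrr^TG$ gives

$$\chi_1'(z)\chi_1(y)-\chi_2'(z)\chi_2(y)+\chi_3'(z)\chi_3(y)=0,\qquad y\in D,\quad z\in D'. \tag{3.1}$$

Thus the images of $D$ under $(\chi_1,\chi_2,\chi_3)$ and of $D'$ under $(\chi_1',-\chi_2',\chi_3')$ are orthogonal subspaces of $\mathcal R^3$, so one of them has dimension at most one. We treat the case when it is the image of $D$, the other case being obtained by reversal.

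If all three functionals vanish at $y\in D$, then $Gy=Hy$, and this vector is in $V_{a-1}\cap F_{b-1}$ and is orthogonal to $r$. These vectors $Gy$ form a subspace $D_1$ of $D$ of codimension at most one. Further, $MD_1\subset D$, because $MGy=\xi Gy-y$. Since $M$ raises every level of $D_1$ by one, $D_1$ consists of the vectors of $D$ that do not attain its greatest level, and the levels of $D$ are consecutive. We call them $\beta,\ldots,\beta+e$.

Let $w(i_0)=\beta$. It follows that the vectors

$$y_j=M^jf_{i_0}=A^jf_{i_0},\qquad j=0,\ldots,e,$$

are a basis of $D$, that $y_j$ has level $\beta+j$, and that $y_j\in D_1$ for $j<e$.

We claim that $y_j\in V_{i_0+j}\setminus V_{i_0+j-1}$. This is true for $j=0$. If it holds for some $j<e$, then $i=i_0+j$ is less than $a$, because $D_1\subset V_{a-1}$. Any $i'\in S^+(a,b)$ satisfies $i_0\le i<i'$ and $w(i_0)\le w(i')$, so condition (2.4) gives $T_{i+1\,i}\ne0$. Hence the claim holds for $j+1$.

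Therefore $S^-(a,b)=\{i_0,\ldots,i_0+e\}$. Both $D\cap V_{i_0+j}$ and $D\cap F_{\beta+j}$ are spanned by $y_0,\ldots,y_j$, so $w(i_0+j)=\beta+j$. Finally, $f_{i_0+j}\in D_1$ for $j<e$, so the run is a lower run. □

Let $\mathcal L$ be the set of indices $i$ for which $S^-(i,w(i))$ is a lower run, and let $\mathcal U$ contain the other indices. Then $\mathcal L$ is closed downwards. By Lemma 3, $S^+(j,w(j))$ is an upper run for each $j\in\mathcal U$.

We call $(i,i+1)$ a *link* if $w(i+1)=w(i)+1$ and the two indices are both in $\mathcal L$ or both in $\mathcal U$. The links join the indices into *blocks*, which may have a single member. Two comparable members of $\mathcal L$ are in the same block, and so are two comparable members of $\mathcal U$.

A block occupies consecutive indices and consecutive levels. Therefore, for two different blocks, either no members are comparable, or every member of one precedes every member of the other in the order $\prec$. In the second case we say that the blocks form an *edge*. Its lower block is in $\mathcal L$ and its upper block is in $\mathcal U$.

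**Lemma 4:** If there are $\sigma$ links and $p$ edges, then $2\sigma+p\le n-1$.

**Proof:** The sets

$$Z=\{i\in\mathcal L:r^Tf_i=0\},\qquad Z'=\{j\in\mathcal U:r^Tg_j=0\}$$

are closed downwards and upwards respectively, by the definitions of lower and upper runs. In view of Lemma 2, it suffices to show $E+|Z|+|Z'|\ge2\sigma+p$.

Every link is a tight pair. In addition, the first index of a link of $\mathcal L$ is in $Z$, and the second index of a link of $\mathcal U$ is in $Z'$. These items account for $2\sigma$.

For an edge, let $i$ be the last index of the lower block and $j$ the first index of the upper block. If $(i,j)$ is tight, we assign the edge to this pair. Otherwise $j>i+1$ and $w(j)>w(i)+1$, so

$$\phi\,(g_j^Tr)(r^Tf_i)=g_j^TAf_i-g_j^TMf_i=0 .$$

Then $i\in Z$ or $j\in Z'$, and we assign the edge to such an index. None of these items has been used by a link, and different edges have different pairs $(i,j)$. By reversal, it remains to show that, if $i\in Z$, then its block belongs to only one edge.

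In this case the vector $Mf_i=Af_i$ is in $V_{i+1}$ and has level $w(i)+1$. Hence the index $i'$ with $w(i')=w(i)+1$ satisfies $i'\le i+1$.

If $i'=i+1$, then $i'\in\mathcal U$, because $i$ ends its block. Every other index that follows $i$ in the order $\prec$ also follows $i'$, so it is in the block of $i'$.

If $i'<i$, then $S^-(i+1,w(i)+1)$ contains the incomparable indices $i'$ and $i$, so it is not a run. Lemma 3 shows that $S^+(i+1,w(i)+1)=\{j:i\prec j\}$ is a run. Its members in $\mathcal U$ are comparable, so again they are in one block. □

We can now bound $N$. A block with $\sigma_\mu$ links contains $\frac12\sigma_\mu(\sigma_\mu+1)$ comparable pairs. An edge between blocks $\mu$ and $\nu$ provides

$$(\sigma_\mu+1)(\sigma_\nu+1)\le\sigma_\mu\sigma_\nu+\sigma+1$$

comparable pairs. Summation and Lemma 4 give

$$N\le\tfrac12\sigma(\sigma+1)+(\sigma+1)\,p\le\tfrac12\sigma(\sigma+1)+(\sigma+1)(n-1-2\sigma)=\sum_{L=0}^{\sigma}(n-1-3L). \tag{3.2}$$

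By Lemma 1, at least $\kappa(n,3)$ rotations are needed, which completes the proof of Theorem 1.

## 4. The reduction of a band matrix to tridiagonal form

Now $\phi=0$, so $A=M$. The vector $r$ is irrelevant, and Lemma 2 with empty $Z$ and $Z'$ gives $E\le n-1$ for almost all $M$. We assume conditions (2.2) and (2.4) too.

We attach to the index $i$ the integer $\tau_i=t\,i-w(i)$, which we regard as the time when the level $w(i)$ is taken. These times have two monotonicity properties.

Firstly, $\tau_1\le\tau_2\le\cdots\le\tau_n$. Indeed, if $T_{i+1\,i}\ne0$, then the vector $Af_i\in F_{w(i)+t}$ includes a nonzero multiple of $f_{i+1}$, so $w(i+1)\le w(i)+t$. Otherwise this inequality follows from condition (2.4).

Secondly, if $w(j)=w(i)+t$, then $Af_i\in V_{i+1}$ has level $w(j)$, so $j\le i+1$ and $\tau_j\le\tau_i$. Thus the levels in each residue class modulo $t$ are taken from the top downwards.

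For real $\tau$, let $\alpha(\tau)$ be the number of indices with $\tau_i\le\tau$. For each residue class $c$, let $b_c(\tau)$ be its greatest level that is not among $w(1),\ldots,w(\alpha(\tau))$. If there is no such level, then $b_c(\tau)$ is the member of the class in $(-t,0]$. We follow the $t+1$ numbers

$$\alpha(\tau)\qquad\text{and}\qquad x_c(\tau)=\{b_c(\tau)+\tau\}/t .$$

Between integer times, $\alpha$ is constant and all the $x_c$ increase at the same rate. At an integer time exactly one $x_c$ is an integer, namely the one with $c\equiv-\tau$, and for this class we define $\gamma(\tau)=x_c(\tau)-\alpha(\tau)$.

If $\alpha$ jumps from $\alpha^-$ to $\alpha^+$ at time $\tau$, then the levels $t\,i-\tau$, $\alpha^-<i\le\alpha^+$, are taken. Hence $b_c$ falls from $t\alpha^+-\tau$ to $t\alpha^--\tau$. In other words, a jump merely exchanges the values of $\alpha$ and $x_c$.

Let $N_L$ be the number of pairs with $j-i>L$ and $w(j)-w(i)>tL$, where $L\ge0$. We claim that

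$$N_L=\sum_{\tau<\tau_n}\{\gamma(\tau)-L\}_+ , \tag{4.1}$$

the sum being over integers. We associate with $(i,j)$ the time $\tau=t(i+L)-w(j)$. The two conditions on the pair are then $\tau_j>\tau$ and $\tau_i>\tau$. They imply $\tau<\tau_n$ and

$$\alpha(\tau)<i\le x_c(\tau)-L,\qquad c\equiv-\tau. \tag{4.2}$$

Conversely, let $\tau<\tau_n$ and let $i$ satisfy (4.2). We have $x_c(\tau)<n$, because either $b_c(\tau)\le0$ or $b_c(\tau)$ is a level that is taken later. Hence $i$ is an index, and $\tau_i>\tau$. The integer $t(i+L)-\tau$ belongs to class $c$, exceeds $w(i)$, and is at most $b_c(\tau)$. It is therefore a level $w(j)$ with $\tau_j>\tau$, which establishes formula (4.1).

Let $C_L$ be the number of integer times $\tau<\tau_n$ with $\gamma(\tau)>L$. Formula (4.1) gives

$$N=N_0=\sum_{L\ge0}C_L,\qquad E=N_0-N_1=C_0. \tag{4.3}$$

**Lemma 5:** If $C_L>0$, then $C_0-C_L\ge tL$.

**Proof:** Let $\omega(x)$ be the number of integers $k\in[1,L]$ with $k<|x|$. Let $W(\tau)$ be the sum of $\omega(x-y)$ over all unordered pairs $x,y$ from our $t+1$ numbers. At time $-n$ all the numbers are in $(-1,0]$, so $W=0$.

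An exchange does not alter $W$, and between exchanges the differences of the $x_c$ are constant. Therefore $W$ can increase only immediately after an integer time with $1\le\gamma(\tau)\le L$, and then the increase is one. There are $C_0-C_L$ such times before $\tau_n$.

Immediately after a time with $\gamma(\tau)>L$, one of the $x_c$ exceeds $\alpha$ by more than $L+1$, so this pair contributes $L$ to $W$. Each of the other $t-1$ numbers, $y$ say, satisfies $|y-\alpha|+|y-x_c|>L+1$. Since $\omega(x)<L$ implies $|x|\le\omega(x)+1$, we deduce $\omega(y-\alpha)+\omega(y-x_c)\ge L$. Hence $W\ge tL$ at that moment. □

Lemma 5, equation (4.3) and $E\le n-1$ provide $N\le\sum_L(n-1-tL)_+$. Theorem 2 now follows from Lemma 1.

## 5. The updating of wider bands

We prove Theorem 3. Suppose that a permutation $w$ occurs for a set of data of positive measure. The injective map (2.6), with $t=s$, is between spaces of equal dimension. Therefore, dropping the primes, there is an open set in the space of triples $(M,r,\rho)$ with $MF_b\subset F_{b+s}$, on which

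$$A=M+\phi\,r\rho^T$$

satisfies $AV_a\subset V_{a+s}$ for some nested spaces that have the permutation $w$. Symmetry is not needed any more.

On a smaller open set, the basis $f_i$ depends differentiably on the triple. We pick a point of that set where $M_{b+s\;b}\ne0$ for all $b$. We require also that, for every $L\le n$, the last $L$ rows of $[\,r,Mr,\ldots,M^{L-1}r\,]$ and the first $L$ rows of $[\,\rho,M^T\rho,\ldots,(M^T)^{L-1}\rho\,]$ form nonsingular matrices. These determinants are not identically zero, as can be seen by making $M$ diagonal.

For $L\ge0$, we define two spaces of $n\times n$ matrices:

$$\mathcal V_L=\{Y:\ YV_a\subset V_{a-1-sL}\ \text{for all }a\},$$

$$\mathcal Z_L=\{Y:\ YF_b\subset F_{b-1-sL}\ \text{for all }b,\ \ YM^ir=0\ \text{and}\ \rho^TM^iY=0\ \text{for }0\le i<L\}.$$

Multiplication by $A$ on either side maps $\mathcal V_{L+1}$ into $\mathcal V_L$ and $\mathcal Z_{L+1}$ into $\mathcal Z_L$.

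**Lemma 6:** If $Y\in\mathcal V_{L+1}$ and $AY-YA\in\mathcal Z_L$, then $Y\in\mathcal Z_{L+1}$.

**Proof:** First let $L=0$. Let $X$ be the upper triangular matrix whose columns are the $f_i$ in order of level. We use a dot for the derivative along any variation of the triple, and we put $K=\dot XX^{-1}$. The matrix $X^{-1}AX$ has a fixed pattern of zeros, so $\dot A+AK-KA$ maps each $V_a$ into $V_{a+s}$. Its product with $Y$ therefore has zero trace. Moreover,

$$\operatorname{tr}\{Y(AK-KA)\}=\operatorname{tr}\{(YA-AY)K\}=0,$$

because $YA-AY$ is strictly upper triangular and $K$ is upper triangular. Hence $\operatorname{tr}(Y\dot A)=0$. By varying $M$, $r$ and $\rho$ separately, we obtain the three conditions for $Y\in\mathcal Z_1$.

For general $L$, this case applies to $A^iY$ and to $YA^i$ for $0\le i\le L$, so all these matrices are in $\mathcal Z_1$. Thus $\rho^TA^iY=0$ and $YA^ir=0$, and it follows by induction that $A^iY=M^iY$ and $YA^i=YM^i$. If $y$ is a nonzero vector of $YF_b$, then $y,My,\ldots,M^Ly$ are all in $F_{b-1-s}$. Their levels increase in steps of $s$, so the level of $y$ is at most $b-1-s(L+1)$. □

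Let $q_L$ be the codimension of $\mathcal V_L\cap\mathcal Z_L$ in $\mathcal V_L$. The commutator with $A$ maps $\mathcal V_{L+1}$ into $\mathcal V_L/(\mathcal V_L\cap\mathcal Z_L)$, and Lemma 6 places the kernel in $\mathcal Z_{L+1}$. Hence $q_{L+1}\le q_L$.

The space $\mathcal V_0\cap\mathcal Z_0$ is spanned by the matrices $f_ig_j^T$ with $i\prec j$, so $q_0$ is the number of inversions of $w$. Further, our nonsingularity conditions show that a member of $\mathcal Z_L$ is determined by its elements that are in neither the first $L$ rows nor the last $L$ columns. Therefore, if $(s+2)L\le n$,

$$q_0\ge q_L\ge\binom{n-sL}2-\binom{n-(s+2)L}2=L\,\{2n-1-(2s+2)L\}. \tag{5.1}$$

When $2s+2\le n$, the choice $L=\lfloor n/(2s+2)\rfloor$ makes the right hand side at least $n^2/(2s+2)-(2s+2)-L$, which is at least $n^2/(2s+2)-2n$. When $2s+2>n$, the stated bound is negative. Thus Lemma 1 gives Theorem 3.

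## 6. Rotations in arbitrary planes

Any permutation of the coordinates can be achieved, apart from signs, by $n-1$ unrestricted rotations, so Theorem 4 needs a different argument. We are going to hide many random directions in $r$. Every band form of $A$ will reveal some information about them, which a short product of rotations cannot do.

**The data.** We set $d=96s^3$ and $n=dp+e$ with $0\le e<d$. Let $J$ be the $p\times p$ tridiagonal matrix with zeros on its diagonal and ones beside it. Its eigenvalues $\theta_k=2\cos\{k\pi/(p+1)\}$ are distinct, and every component of its unit eigenvectors $v_k$ has modulus at most $(2/p)^{1/2}$. We let $M$ be the direct sum of $d$ copies of $J$ and of $3I_e$.

Let $\Phi_k$ be the $n\times d$ matrix $I_d\otimes v_k$, with $e$ zero rows appended. For any $n\times n$ matrix $B$ we write $B_k=\Phi_k^TB\,\Phi_k$. Given unit vectors $u_1,\ldots,u_p$ in $\mathcal R^d$, we define the symmetric bilinear form

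$$\Psi(B,C)=\sum_{k=1}^p\Big\{(u_k^TB_ku_k)(u_k^TC_ku_k)-\operatorname{avg}_u\,(u^TB_ku)(u^TC_ku)\Big\}, \tag{6.1}$$

the average being over the unit sphere. In the Frobenius norm we have $\sum_k\|B_k\|_F^2\le\|B\|_F^2$, so

$$|\Psi(B,C)|\le2\,\|B\|_F\|C\|_F. \tag{6.2}$$

Let the $u_k$ be independent and uniformly distributed. If $B$ and $C$ each have a single nonzero element, equal to one, then the terms of the sum (6.1) are independent, have mean zero, and range over intervals of length at most $8/p^2$. The inequality of Hoeffding (1963) bounds the probability of $|\Psi(B,C)|\ge p^{-4/3}$ by $2\exp(-p^{1/3}/32)$. There are only $n^4$ such pairs. Hence, for large $n$, we can fix the $u_k$ so that

$$|\Psi(B,B)|\le p^{-4/3}\Big(\sum_{i,j}|B_{ij}|\Big)^2\qquad\text{for every }B. \tag{6.3}$$

We put $r=\varepsilon\sum_k\Phi_ku_k$. On the span of the vectors $\Phi_ku_k$, the matrix $A$ acts as $\operatorname{diag}(\theta_k)$ plus $\phi\,\varepsilon^2$ times a matrix of ones, and none of the $\theta_k$ is an eigenvalue of that sum. On the orthogonal complement, $A$ agrees with $M$. Therefore, for a sufficiently small $\varepsilon>0$, there are $p$ simple eigenvalues of $A$ whose unit eigenvectors satisfy

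$$\|\psi_k-\Phi_ku_k\|\le1/n. \tag{6.4}$$

Moreover, $\theta_k$ is an eigenvalue of $A$, its eigenspace being $\{\Phi_ky:u_k^Ty=0\}$. We let $\Pi_k$ be the orthogonal projector onto this space, so its trace is $d-1$.

**A partition of the band form.** Let $T=\Omega^TA\,\Omega$ have band-width at most $2s+1$. For an interval $\mathcal I$ of indices, let $\delta(\mathcal I)$ be $|\mathcal I|$ minus the dimension of the span of those eigenvectors of $T$ that are supported in $\mathcal I$. We call $\mathcal I$ a *barrier* if $|\mathcal I|\ge s\{\delta(\mathcal I)+1\}$.

**Lemma 7:** An eigenvector of $T$ with a simple eigenvalue cannot have nonzero components both before and after a barrier.

**Proof:** We partition $T$ into blocks $T_{ij}$, $1\le i,j\le3$, the middle indices being those of the barrier. The band structure gives $T_{31}=0$, and $T_{32}T_{22}^lT_{21}=0$ for $0\le l<\delta(\mathcal I)$.

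The range of $T_{21}$ is orthogonal to the eigenvectors that are supported in $\mathcal I$, so it lies in an invariant subspace of $T_{22}$ of dimension $\delta(\mathcal I)$. By the Cayley–Hamilton theorem, $T_{32}T_{22}^lT_{21}=0$ for all $l$. Hence the coordinate vectors before $\mathcal I$ and the ranges of the matrices $T_{22}^lT_{21}$ span an invariant subspace of $T$, whose vectors vanish after $\mathcal I$. The eigenvector is either in this subspace or orthogonal to it. □

We divide $\{1,\ldots,n\}$ into consecutive intervals $\mathcal I_1,\mathcal I_2,\ldots$, ending each one as soon as it becomes a barrier or reaches $n$. By Lemma 7, each $\Omega^T\psi_k$ is supported in at most two consecutive intervals.

Let $P(\mathcal I)$ be the orthogonal projector onto the columns of $\Omega$ with indices in $\mathcal I$, and put $x_{kj}=\operatorname{tr}\{P(\mathcal I_j)\Pi_k\}$. These numbers are nonnegative, and $\sum_jx_{kj}=d-1$. We require the bound

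$$\sum_k\sum_j(x_{kj}-5s)_+\le(1-1/s)\,n. \tag{6.5}$$

The commutator of $A$ and $P(\mathcal I)$ has rank at most $4s$. If it annihilates an eigenvector of $A$, then $P(\mathcal I)$ maps that vector into the same eigenspace. Hence $T$ has at least

$$\operatorname{rank}\{P(\mathcal I)\Pi_k\}-4s\ \ge\ \operatorname{tr}\{P(\mathcal I)\Pi_k\}-4s$$

independent eigenvectors with eigenvalue $\theta_k$ that are supported in $\mathcal I$.

We apply this remark to the interval $\mathcal I_j'$ that is formed by deleting the last index of $\mathcal I_j$. The deletion reduces each trace by at most one. Further, $\mathcal I_j'$ is not a barrier, so $|\mathcal I_j|\le s\{\delta(\mathcal I_j')+1\}$. It follows that

$$\sum_k(x_{kj}-5s)_+\le|\mathcal I_j|-1-\delta(\mathcal I_j')\le(1-1/s)\,|\mathcal I_j|,$$

and summation over $j$ gives inequality (6.5).

**A reflection that reveals the directions.** We form $R=\sum_j\zeta_jP(\mathcal I_j)$ with random signs $\zeta_j$. Here $\zeta_1=1$, and the sign changes between consecutive intervals independently with probability $\eta=1/(4s)$.

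With probability at least $1-\eta$ we have $R\psi_k=\pm\psi_k$. Therefore condition (6.4) gives

$$\mathbb E\sum_k(u_k^TR_ku_k)^2\ge(1-\eta)(1-4/n)\,p\ge(1-\eta)\,p-1. \tag{6.6}$$

Next let $z_k=\operatorname{tr}(R\Pi_k)=\sum_j\zeta_jx_{kj}$. The expectation of $\zeta_j\zeta_l$ is $(1-2\eta)^{|j-l|}$, and the sum of these numbers over $l$ is at most $1/\eta$. By using $x_{kl}\le(x_{kl}-5s)_++5s$, we find

$$\mathbb E\,z_k^2\le d\,\Big\{\sum_l(x_{kl}-5s)_++20s^2\Big\}.$$

We also have $|\operatorname{tr}R_k-z_k|\le1$, $|z_k|\le d-1$ and $\|R_k\|_F^2\le d$. Thus the fourth moments of the sphere provide

$$\operatorname{avg}_u(u^TR_ku)^2=\frac{(\operatorname{tr}R_k)^2+2\|R_k\|_F^2}{d\,(d+2)}\le\frac{z_k^2+4d}{d^2}.$$

By inequality (6.5), the expected sum of these averages is at most

$$(1-1/s)\,n/d+24s^2p/d\ \le\ (1-1/s)\,p+1+p/(4s).$$

Subtracting this bound from (6.6), we see that the signs can be fixed so that

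$$\Psi(R,R)\ge p/(2s)-2. \tag{6.7}$$

**The entropy.** Following Ailon (2013), we put $\mathcal H(Q)=-\sum_{i,j}Q_{ij}^2\log_2Q_{ij}^2$ for an orthogonal matrix $Q$. One rotation of two rows increases $\mathcal H$ by at most 2. Indeed, if the two affected elements of a column have the sum of squares $y$, then their contribution stays between $-y\log_2y$ and $-y\log_2y+y$, and the numbers $y$ add up to 2.

If $\Omega$ is a product of $m$ rotations, then $R$ is a product of $2m$ rotations and a diagonal matrix of signs. Hence $\mathcal H(R)\le4m$. Let $B$ retain the elements of $R$ whose modulus is at least $n^{-1/8}$, its other elements being zero. Then

$$\sum_{i,j}|B_{ij}|\le n^{9/8},\qquad\|R-B\|_F^2\le16m/\log_2n,\qquad\|R+B\|_F\le2n^{1/2}.$$

Inequalities (6.2), (6.3) and (6.7) now imply

$$p/(2s)-2\le\Psi(B,B)+\Psi(R-B,R+B)\le p^{-4/3}n^{9/4}+16\,(mn/\log_2n)^{1/2}.$$

For fixed $s$, the left hand side is of magnitude $n$, while the first term on the right is $\mathcal O(n^{11/12})$. Therefore $m\ge c(s)\,n\log n$ for all large $n$. The set of data for which fewer rotations suffice is closed, by compactness of the angles, so the bound holds in a neighbourhood. Theorem 4 is proved.

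## 7. Conclusions

For adjacent rotations, Powell's two questions about tridiagonal matrices have exact answers. The classical band reduction is optimal. The rank one update costs exactly as many rotations as the reduction of a matrix of band-width seven. This is about eight ninths of the number in Powell's procedure, the saving being achieved by the first column (2.3). We have not studied the numerical stability of that choice.

Theorem 3 shows that Powell's update for wider bands is within a factor $\frac32+o(1)$ of the best sequence of adjacent rotations, for almost all data, whenever $s=o(n)$. If each rotation is applied separately to a full orthogonal matrix, and each band system is solved by Cholesky factorization, then the work is at least a constant multiple of $n^3/s+ns^2$. Thus his exponent $7/3$ is the least possible under these conditions. The exact count for $s\ge2$ is not determined here.

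Theorem 4 proves the conjecture without any restriction on the planes, in the sense that no procedure can treat all data in $\mathcal O(n)$ rotations, even if any fixed band-width is accepted. Unlike the other theorems, it holds on an open set of data and is not asserted for almost all data, and we do not claim that $n\log n$ is the exact order. All our bounds concern numbers of rotations. They do not limit methods that apply orthogonal matrices in other ways, such as the fast multipole updating of eigenvectors (Gu and Eisenstat, 1994).
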